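# Quasi-Polynomial Planning and Learning of Preference-Adaptive Treatment Regimes with Locally Independent, Treatment-Free Questionnaires

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference-adaptive dynamic treatment regime chooses each treatment using what questionnaires have so far revealed about a patient's latent weights on competing outcomes. General methods for computing such a regime take time exponential in the number of stages or in the number of latent classes. We remove both exponentials when the clinical process is a finite Markov decision process and the answers, given the latent class, are mutually independent and unaffected by treatment. An $\epsilon$-optimal regime can then be computed in time $N^{O(\epsilon^{-2}\log^2N)}$, where $N$ bounds the problem size and $1/\epsilon$. The response probabilities may be arbitrary, and the answers may affect the patient's health. Under positivity conditions, and given one unbiased calibration question, the regime can also be learned from trial data with quasi-polynomial time and sample size, without identifying the latent model. Neither condition on the answers can be dropped. Approximating the optimal value is NP-hard if an answer may depend on the clinical state, and PSPACE-hard if it may depend on two earlier answers.

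## 1. Introduction

A patient with chronic low back pain may care most about pain, mobility or sleep, and the clinician learns which only gradually. Some treatments must be chosen before this is known, and they restrict what can be done later. The Biomarkers for Evaluating Spine Treatments (BEST) trial elicits preferences at two stages, while a mobile health study may have hundreds of decision points (Nahum-Shani et al. 2018). Over such a horizon, a good dynamic treatment regime (DTR) must anticipate what future answers will reveal and keep the relevant options open.

Butler et al. (2018) linked questionnaire answers to latent outcome weights for a single decision. Zitovsky et al. (2023) treated any fixed number $K$ of decisions with Latent Utility Q-Learning (LUQ-Learning), which separates the preference model from the outcome model. Their guarantee assumes convergence rates for regressions on the whole history, and the constant in its proof grows exponentially with $K$. This leaves open whether separating the two models makes long horizons tractable, even when both are known.

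Existing theory does not settle the question. The problem is a partially observed Markov decision process, and such problems are PSPACE-hard in general (Papadimitriou and Tsitsiklis 1987), even with a static hidden variable (Fern et al. 2014; Steimle et al. 2021). Tree search is exponential in the horizon (Kearns et al. 2002), and a grid of posteriors is exponential in the number of latent classes (Lovejoy 1991). The quasi-polynomial algorithm of Golowich et al. (2023) needs observations informative enough that the distant past can be discarded, whereas an early preference answer may matter for ever. Chen and Goldberg (2018) give an approximation scheme for optimal stopping, and Sinclair et al. (2023) treat exogenous inputs up to a hindsight bias. Learning bounds for latent rewards (Kwon et al. 2023) and for unrestricted mixtures of product distributions (Feldman et al. 2008; Chen and Moitra 2019) have the number of classes in the exponent.

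We propose a regime that forgets each answer with a small probability. Under our assumptions, the resulting loss is controlled by the total information in the answers about the latent trait, whatever the horizon. Forgetting also smooths the problem: the state-action probabilities of the optimal regime become, to high accuracy, weighted sums of low-degree polynomials in the remembered answers. One concave program over their coefficients then replaces backward induction.

We prove three results for finite Markov clinical processes. If the answers are locally independent and treatment-free, planning takes quasi-polynomial time. To our knowledge, this is the first bound for the problem that is subexponential in both the horizon and the number of classes. With positivity conditions and a calibration question, the same holds for learning from a trial. If either condition on the answers is removed, approximate planning becomes hard, although the separation used by LUQ-Learning still holds.

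Several ingredients have precedents. Low-degree approximation by smoothing comes from Linial et al. (1993) and Klivans et al. (2004), and information bounds for randomly revealed coordinates from Montanari (2008). Gatmiry et al. (2024) and Chen et al. (2024) learn Gaussian mixtures with piecewise polynomials, and our learning step adapts the warm starts of the former. Abbasi-Yadkori et al. (2014) optimize penalized occupancy measures over a linear family, and Neu and Pike-Burke (2020) study the duality between relaxed transitions and optimistic backups.

Sections 2 and 3 give the setup and assumptions. Section 4 presents the algorithms and main results, Section 5 applies them to the BEST questionnaires, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2. Notation and Setup

A patient has a latent trait $\Theta$, which determines a preference vector $\mathbf E$ in the simplex $\Delta^{d-1}$. At stage $k=1,\dots,K$, the patient is in clinical state $X_k\in\mathcal X$, gives an answer $W_k\in\mathcal W$, and receives treatment $A_k\in\mathcal A$. These sets are finite and $X_1$ is fixed. The outcome is $\mathbf Y=\mathbf y(X_{K+1})\in[0,1]^d$ for a known function $\mathbf y$. A questionnaire with several items is spread over several stages at which treatment has no effect.

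A regime $\pi$ chooses treatments from the observed history and may randomize. Its value is
$$V(\pi)=\mathbb E^\pi[\mathbf E^\top\mathbf Y],$$
and $\pi^{opt}$ maximizes $V$ over all regimes. We add a final variable $W_{K+1}\in\{1,\dots,d\}$ that equals $j$ with probability $E_j$, given $\Theta$ and everything else. Then $V(\pi)=\mathbb E^\pi[Y_{W_{K+1}}]$.

Fix an accuracy $\epsilon\in(0,1)$ and an integer
$$N\ge\max\{100,\ K+1,\ |\mathcal X|,\ |\mathcal W|,\ |\mathcal A|,\ d,\ 1/\epsilon\}.$$
We write $W_{<k}=(W_1,\dots,W_{k-1})$, and use $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{KL}$ for relative entropy. Running times omit factors polynomial in the bit length of the input and in the numerical precision.

## 3. Assumptions

In general, given $\Theta$ and the past, $W_k$ is drawn from a law $P_k(\cdot\mid\Theta,X_k,W_{<k})$. We use three structural assumptions.

- **(A1) Markov clinical process.** Given $\Theta$ and the past, $X_{k+1}\sim p_k(\cdot\mid X_k,W_k,A_k)$.
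- **(A2) Local independence.** $P_k$ does not depend on $W_{<k}$.
- **(A3) Treatment-free answers.** $P_k$ does not depend on $X_k$.

(A1) is a Markov form of the preference independence assumed by Zitovsky et al. (2023), and like theirs it lets answers affect later health. (A2) is the usual assumption of item response theory. (A3) suits questions about hypothetical scenarios and excludes ratings of the patient's current condition. Under (A2) and (A3), the answers given $\Theta=\theta$ have a product law $P_\theta=\bigotimes_{k\le K}P_{\theta,k}$ under every regime. Their marginal law is denoted by $P$.

For learning, we observe independent patients in a sequentially randomized trial and also assume the following.

- **(L1) Answer positivity.** $P_{\theta,k}(w)\ge c$ for all $\theta$, $w$ and $k\le K$, where $c\ge1/N$ is known.
- **(L2) Trait positivity.** The trait space has a partition into cells of probability at least $1/N$ such that $\sum_{k\le K}\|P_{\theta,k}-P_{\theta',k}\|_2^2\le1$ whenever $\theta$ and $\theta'$ share a cell.
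- **(L3) Coverage.** Every value of $(X_k,W_k,A_k)$ that some regime can reach has probability at least $1/N$ in the trial.
- **(L4) Calibration.** The trial records $W_{K+1}$.

The partition in (L2) need not be known. It exists for any latent class model whose class probabilities are at least $1/N$. It also exists, with $N$ polynomial in $K$, for a trait in a cube of fixed dimension with density bounded below and uniformly Lipschitz response curves. (L4) ties the trait to the outcomes. Any simplex-valued measurement that is unbiased for $\mathbf E$, given the trait and the trajectory, supplies $W_{K+1}$ by randomized rounding. Future patients need not provide it.

## 4. Methodology and Theoretical Guarantees

### 4.1 Planning by Random Forgetting

Assume (A1)–(A3). Given a bound $I_0\ge\max\{1,I(\Theta;W_{\le K})\}$, set
$$\eta=\frac{\epsilon^2}{36I_0},\qquad \beta=\frac{2\epsilon}{3}.$$
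Independently at each stage, the *record* $R_k$ equals $W_k$ with probability $1-\eta$ and is a blank $*$ otherwise. Let $\omega(\rho\mid w)$ denote this erasure kernel. For a measure $\nu$ on answer strings, $\tilde\nu$ denotes its image under erasure.

Define the *predictors* $\kappa_k(w\mid r)=\Pr(W_k=w\mid R_{<k}=r)$ for $k\le K+1$. We allow approximations $\hat\kappa_k$, which are probability vectors with total error
$$\zeta=\sum_{k=1}^{K+1}\mathbb E\,\big\|\hat\kappa_k(\cdot\mid R_{<k})-\kappa_k(\cdot\mid R_{<k})\big\|_1 .$$

A *flow* $m$ consists of real numbers $m_k(r,x,w,a)$, $k\le K$, which stand for the probabilities of $(R_{<k},X_k,W_k,A_k)$. They need not be nonnegative or mutually consistent. The inflows are $\bar m_1(x)=1\{x=X_1\}$ and
$$\bar m_{k+1}((r,\rho),x')=\sum_{x,w,a}m_k(r,x,w,a)\,\omega(\rho\mid w)\,p_k(x'\mid x,w,a).$$
The flow defines a regime $\pi^m$, which chooses $a$ with probability proportional to the positive part $m_k(R_{<k},X_k,W_k,a)^+$. It chooses uniformly if all these vanish.

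The clinical state can carry information about forgotten answers, so we cannot require the next answer to follow $\kappa_k$ exactly. We penalize departures instead. For a law $\kappa$ on $\mathcal W$, let $\Lambda_\kappa(g)=\beta^{-1}\log\sum_w\kappa(w)e^{\beta g(w)}$. For $z\in\mathbb R^{\mathcal W\times\mathcal A}$ and $s\in\mathbb R$, let
$$C_\kappa(z,s)=\max\Big\{\sum_{w,a}g(w)\,z(w,a)^+-vs\ :\ g\in[0,1]^{\mathcal W},\ \Lambda_\kappa(g)\le v\le1\Big\}.$$
With $\hat u(r,x)=\sum_j\hat\kappa_{K+1}(j\mid r)\,y_j(x)$, the objective is
$$F(m)=\sum_{r,x}\bar m_{K+1}(r,x)\,\hat u(r,x)-\sum_{k=1}^K\sum_{r,x}C_{\hat\kappa_k(\cdot\mid r)}\big(m_k(r,x,\cdot,\cdot),\,\bar m_k(r,x)\big). \tag{1}$$

**Proposition 4.1.** *Assume (A1)–(A3). The function $F$ is concave, and $|F(m)-F(m')|\le2\sum_k\|m_k-m'_k\|_1$. Moreover:*

*(a) Every flow satisfies $V(\pi^m)\ge F(m)-\epsilon/4-\zeta/2$.*

*(b) If $m^*_k$ is the law of $(R_{<k},X_k,W_k,A_k)$ under $\pi^{opt}$, then $F(m^*)\ge V(\pi^{opt})-\epsilon/4-\zeta$.*

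A flow has exponentially many entries, so we restrict it to a smaller linear family. Let $G=L^{-1}\sum_{j=1}^LG_j$ be an average of product laws on answer strings. Call $G$ a *$\Gamma$-cover* of a nonnegative measure $\nu$ if $\sum_w\nu(w)^2/G(w)\le\Gamma$, with $0/0=0$.

For each factor of $G_j$, choose an orthonormal basis of its $L^2$ space whose element of index $0$ is the constant $1$. At $*$, give the constant the value $1$ and the other elements the value $0$. Let $\psi_{j\alpha}$ be the products of these elements over coordinates, and let $|\alpha|$ count the nonzero indices. For an array $b=(b_{j\alpha})$ with $|\alpha|\le D$, put
$$Tb(r)=\frac1L\sum_{j=1}^L\tilde G_j(r)\sum_{|\alpha|\le D}b_{j\alpha}\psi_{j\alpha}(r),\qquad \|b\|^2=\frac1L\sum_{j,\alpha}b_{j\alpha}^2 .$$
For shorter records we use the corresponding marginals of the $G_j$. Throughout,
$$D=\big\lceil\eta^{-1}\log(\Gamma N^{14})\big\rceil. \tag{2}$$
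There are at most $N^{2D}$ indices $\alpha$ with $|\alpha|\le D$.

> **Algorithm 1: Planning by random forgetting**
>
> 1. **Input** the transition tables, the bound $I_0$, predictors $\hat\kappa_k$, and a $\Gamma$-cover $G$ of $P$.
> 2. Parametrize $m_k(\cdot,x,w,a)=Tb^{k,x,w,a}$ with $\|b^{k,x,w,a}\|\le\sqrt\Gamma$.
> 3. Maximize (1) over these arrays by projected stochastic supergradient ascent, drawing records from $\tilde G$.
> 4. **Output** $\hat\pi=\pi^m$ at the averaged iterate.

**Theorem 4.2 (Planning).** *Assume (A1)–(A3). Suppose that $\Theta$ takes $M$ values, $2\le M\le N$, and that the model is given by its probability tables and preference vectors. In time*
$$N^{O(\epsilon^{-2}\log M\,\log N)},$$
*Algorithm 1 returns a regime with $\mathbb E\,V(\hat\pi)\ge V(\pi^{opt})-\epsilon$, where the expectation is over the algorithm's randomness. Each decision of $\hat\pi$ can be computed within the same bound.*

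The comparison is with the best regime that uses the entire history. The classes need not be separated or identifiable, and the items may change arbitrarily between stages. Some approximation is needed even with two classes. The exact value can then encode the total variation distance between two product laws, which is #P-hard to compute (Bhattacharyya et al. 2023).

### 4.2 Learning without a Preference Model

Algorithm 1 uses the latent model only through $I_0$, the cover and the predictors. A cover lets us estimate the predictors. Conversely, the predictions made along one patient's record form a product law that roughly matches that patient's $P_\theta$, so the predictors supply a cover. We alternate these steps along the stages, with
$$I_0=\log N+1/c,\qquad L=N^2,\qquad \Gamma=N^3e^{38I_0/c}.$$

> **Algorithm 2: Learning the cover and predictors**
>
> For $k=1,\dots,K+1$:
>
> 1. Take $L$ new patients and erase their answers to obtain records $R^{(j)}$. Let $G_j$ have factors $\hat\kappa_i(\cdot\mid R^{(j)}_{<i})$ for $i<k$, and a uniform $k$th factor.
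> 2. Over $N^{3D+19}$ further patients, let $\hat b_{j\alpha}$ be the average of $G_j(W_{\le k})\,\psi_{j\alpha}(W_{\le k})/G(W_{\le k})$.
> 3. Set $\hat\kappa_k(w\mid r)\propto T\hat b(r,w)^+$, or uniform if all these vanish. If $k\le K$, replace it by an $\ell_1$-nearest probability vector with all entries at least $c$.
>
> **Output** the predictors and the last $G$, restricted to the first $K$ answers.

**Theorem 4.3 (Learning).** *Assume (A1)–(A3) and (L1)–(L4), with the trait distribution, response probabilities and transitions unknown. Run Algorithm 2, and then Algorithm 1 with empirical transition frequencies. The procedure uses*
$$N^{O(c^{-3}\epsilon^{-2}\log^2N)}$$
*patients and time, and its output satisfies $\mathbb E\,V(\hat\pi)\ge V(\pi^{opt})-\epsilon$.*

### 4.3 Hardness without Either Assumption

In both cases below, the model is given by explicit tables and the posterior preference is computable in polynomial time. The clinical transitions are deterministic and do not depend on the answers.

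**Theorem 4.4 (Hardness).** *Fix $\epsilon\in(0,1/2)$.*

*(a) Fix $d\ge2$. For finite latent class models satisfying (A1) and (A2), it is NP-hard to distinguish $V(\pi^{opt})=1$ from $V(\pi^{opt})\le1/d+\epsilon$.*

*(b) Fix an integer $h\ge2$. Consider models satisfying (A1) and (A3), with $h^2$ outcomes and $h^2$ classes, in which each answer depends on the class and at most two earlier answers. It is PSPACE-hard to distinguish $V(\pi^{opt})=1$ from $V(\pi^{opt})\le1/h+\epsilon$.*

The value of a computed regime can be estimated by simulation. Theorem 4.2 therefore cannot extend to either class unless every problem in NP, or in PSPACE respectively, has a randomized quasi-polynomial algorithm.

The factor in (a) is sharp when transitions do not depend on the answers. Let $y_j^{\max}$ be the largest attainable mean of outcome $j$. Then $V(\pi^{opt})\le\sum_j\mathbb E[E_j]\,y_j^{\max}$, and optimizing outcome $j$ alone earns at least the $j$th term. A regime that ignores all answers thus earns at least $V(\pi^{opt})/d$.

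### 4.4 Scope of the Results

**Remark 4.1 (Other Utilities and Drift).** Theorem 4.2 covers any class-specific utility $u(\theta,X_{K+1})\in[0,1]$. Take $d=M$, let $\mathbf E$ indicate the class, and put $y_\theta(x)=u(\theta,x)$. It also covers a class that changes at most $s$ times, independently of treatment and of the answers. Take the whole class path as the trait, so that $M$ is replaced by at most $(KM)^{s+1}$.

**Remark 4.2 (A Barrier to Polynomial-Time Learning).** Latent class models contain sparse parities, as in Feldman et al. (2008). Let $\Theta$ be uniform on $\{0,1\}^\ell$, with $\ell=\lfloor\log_2K\rfloor$. Let $\ell$ unknown items report its bits with error probability $c=1/(4\ell)$, and let the other items be fair coins. The parity of $\Theta$ determines which of two outcomes matters, and the last treatment delivers one of them.

The optimal value is at least $3/4$. Reaching $0.6$ amounts to weakly learning a noisy parity, which has statistical query complexity $K^{\Omega(\log K)}$ (Blum et al. 1994). Theorem 4.3 is quasi-polynomial on this family, and no statistical query algorithm is polynomial.

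## 5. Application to the BEST Study

Zitovsky et al. (2023) model the BEST questionnaires with $\Theta\sim\mathcal N_2(0,\mathbf I)$ and $\mathbf E\propto(e^{\Theta_1},e^{\Theta_2},1)$. Binary items follow logistic regressions on $\Theta$. Ranking items follow Mallows distributions centered at the ranking of $\mathbf E$. Both kinds satisfy (A2) and (A3).

**Corollary 5.1.** *Assume (A1), with known transitions. Suppose that every answer is of one of these two kinds, with known stage-specific parameters and logistic slopes of norm at most $N$. A regime with expected value at least $V(\pi^{opt})-\epsilon$ can be computed in time $N^{O(\epsilon^{-2}\log^2N)}$.*

BEST also records satisfaction with the current treatment, which violates (A3) and is not covered. Theorem 4.4(a) shows that state-dependent questions can make planning hard. It does not show that the particular proportional-odds model used for BEST is hard.

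## 6. Discussion

Separating preferences from outcomes does not by itself make long-horizon planning tractable. For a finite Markov clinical process, local independence and treatment-free answers together give a quasi-polynomial algorithm, and under standard complexity assumptions neither suffices alone. The choice of questionnaire therefore affects whether a near-optimal regime can be computed, as well as how precisely preferences are measured.

The exponents obtained here are too large for direct use in a trial, and the sample size in Theorem 4.3 is not claimed to be optimal. It remains open whether planning is polynomial for fixed $\epsilon$, whether polynomially many patients suffice for quasi-polynomial learning, and whether (L1) and (L2) can be weakened.

## References

Abbasi-Yadkori, Y., Bartlett, P. L., and Malek, A. (2014). Linear programming for large-scale Markov decision problems. *ICML*.

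Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.

Bhattacharyya, A., Gayen, S., Meel, K. S., Myrisiotis, D., Pavan, A., and Vinodchandran, N. V. (2023). On approximating total variation distance. *IJCAI*.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Butler, E. L., Laber, E. B., Davis, S. M., and Kosorok, M. R. (2018). Incorporating patient preferences into estimation of optimal individualized treatment rules. *Biometrics* 74.

Chen, S., Kontonis, V., and Shah, K. (2024). Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.

Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*.

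Chen, Y. and Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Feldman, J., O'Donnell, R., and Servedio, R. A. (2008). Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing* 37.

Fern, A., Natarajan, S., Judah, K., and Tadepalli, P. (2014). A decision-theoretic model of assistance. *Journal of Artificial Intelligence Research* 50.

Gatmiry, K., Kelner, J., and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

Golowich, N., Moitra, A., and Rohatgi, D. (2023). Planning and learning in partially observable systems via filter stability. *STOC*.

Kearns, M., Mansour, Y., and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Klivans, A. R., O'Donnell, R., and Servedio, R. A. (2004). Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences* 68.

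Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. (2023). Reward-mixing MDPs with few latent contexts are learnable. *ICML*.

Linial, N., Mansour, Y., and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM* 40.

Lovejoy, W. S. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research* 39.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Nahum-Shani, I. et al. (2018). Just-in-time adaptive interventions (JITAIs) in mobile health. *Annals of Behavioral Medicine* 52.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19.

Neu, G. and Pike-Burke, C. (2020). A unifying view of optimism in episodic reinforcement learning. *NeurIPS*.

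Papadimitriou, C. H. and Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research* 12.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27.

Shamir, A. (1992). IP = PSPACE. *Journal of the ACM* 39.

Shen, A. (1992). IP = PSPACE: simplified proof. *Journal of the ACM* 39.

Sinclair, S. R. et al. (2023). Hindsight learning for MDPs with exogenous inputs. *ICML*.

Steimle, L. N., Kaufman, D. L., and Denton, B. T. (2021). Multi-model Markov decision processes. *IISE Transactions* 53.

Zitovsky, J. P., Zou, Y., Wilson, L., and Kosorok, M. R. (2023). Latent Utility Q-Learning for preference-adaptive dynamic treatment regimes. arXiv:2307.12022.

---

# Supplementary Material

## 1. Proof of Theoretical Results

### 1.1 Planning

We first bound the information lost by forgetting.

**Lemma 1.1.** *Under (A2) and (A3), for almost every $\theta$,*
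$$\sum_{k\le K}\mathbb E_\theta\,\mathrm{KL}\big(P_{\theta,k}\,\|\,\kappa_k(\cdot\mid R_{<k})\big)=\frac{\mathrm{KL}(\tilde P_\theta\|\tilde P)}{1-\eta}. \tag{3}$$
*Moreover,*
$$\delta:=\sum_{k=1}^{K+1}I(W_k;W_{<k}\mid R_{<k})\le\frac{\eta}{1-\eta}\,I(\Theta;W_{\le K})\le\frac{\epsilon^2}{18}. \tag{4}$$

*Proof.* Given $R_{<k}$, the law of $R_k$ puts mass $\eta$ on $*$. The remaining mass follows $P_{\theta,k}$ under $\tilde P_\theta$ and $\kappa_k$ under $\tilde P$. The chain rule gives (3).

Write $I_W=I(\Theta;W_{\le K})$ and $I_R=I(\Theta;R_{\le K})\le I_W$. Averaging (3) gives
$$\sum_{k\le K}I(W_k;\Theta\mid R_{<k})=\frac{I_R}{1-\eta}.$$
Given $\Theta$, the answer $W_k$ is independent of $(W_{<k},R_{<k})$. Also, $R_{<k}$ is obtained from $W_{<k}$ by independent noise. Hence
$$I(W_k;\Theta\mid R_{<k})=I(W_k;\Theta,W_{<k}\mid R_{<k})=I(W_k;W_{<k}\mid R_{<k})+I(W_k;\Theta\mid W_{<k}).$$
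The last terms sum to $I_W$, so the first $K$ terms of $\delta$ sum to $I_R/(1-\eta)-I_W$. By data processing, the remaining term is at most $I(\Theta;W_{\le K}\mid R_{\le K})=I_W-I_R$. Thus $\delta\le\eta I_R/(1-\eta)\le2\eta I_0$. ∎

**Proof of Proposition 4.1:**

Each $C_\kappa$ is a maximum of convex functions, because $g\ge0$. It is $1$-Lipschitz in $\ell_1$, because $g$ and $v$ take values in $[0,1]$. The map $m_k\mapsto\bar m_{k+1}$ is a linear $\ell_1$-contraction. Concavity and the Lipschitz bound follow.

*(a)* Consider a surrogate environment $P^{\hat\kappa}$ in which $W_k$ is drawn from $\hat\kappa_k(\cdot\mid R_{<k})$ and then passed through the erasure kernel. By the chain rule, the relative entropy of the true law of answers and records with respect to $P^\kappa$ is $\delta$. By Pinsker's inequality and (4), their total variation distance is at most $\epsilon/6$.

The records have their true law under $P^\kappa$. A stagewise coupling therefore puts $P^\kappa$ and $P^{\hat\kappa}$ within $\zeta/2$ in total variation. Given the answers and records, the clinical trajectory has the same law in each environment. The value $\hat V$ under $P^{\hat\kappa}$ thus satisfies
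$$|\hat V(\pi^m)-V(\pi^m)|\le\epsilon/6+\zeta/2. \tag{5}$$

Starting from $v_{K+1}=\hat u$, define backwards
$$Q_k(r,x,w,a)=\sum_{\rho,x'}\omega(\rho\mid w)\,p_k(x'\mid x,w,a)\,v_{k+1}((r,\rho),x'),$$
$$g_k(r,x,w)=\sum_a\pi^m_k(a\mid r,x,w)\,Q_k(r,x,w,a),\qquad v_k(r,x)=\Lambda_{\hat\kappa_k(\cdot\mid r)}\big(g_k(r,x,\cdot)\big).$$
All these functions take values in $[0,1]$. Let $\mathcal C_k$ be the total stage-$k$ penalty in (1). The definition of $\pi^m$, and feasibility of $(g_k,v_k)$ in the maximum defining $C$, give
$$\langle\bar m_{k+1},v_{k+1}\rangle=\langle m_k,Q_k\rangle\le\langle m_k^+,Q_k\rangle=\langle m_k^+,g_k\rangle\le\langle\bar m_k,v_k\rangle+\mathcal C_k .$$
Summing over $k$ yields $F(m)\le v_1(X_1)$.

By Jensen's inequality, $e^{\beta v_k(R_{<k},X_k)}$ is a submartingale under $\pi^m$ in the surrogate environment. Hoeffding's lemma gives
$$v_1(X_1)\le\beta^{-1}\log\mathbb E^{\hat\kappa}\,e^{\beta\hat u(R_{\le K},X_{K+1})}\le\hat V(\pi^m)+\beta/8 .$$
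Since $\beta/8=\epsilon/12$, combining this with (5) proves (a).

*(b)* Take $\pi^{opt}$ to be a function of the observed history alone. The inflow $\bar m^*_k$ is the law of $(R_{<k},X_k)$. The state $X_k$ is a function of $W_{<k}$ and of noise independent of all answers and erasures. Therefore, for $k\le K+1$,
$$I(W_k;X_k\mid R_{<k})\le I(W_k;W_{<k}\mid R_{<k}). \tag{6}$$

For probability vectors $\nu$ and $\kappa$, the Gibbs variational inequality states that
$$\langle\nu,g\rangle-\Lambda_\kappa(g)\le\beta^{-1}\mathrm{KL}(\nu\|\kappa).$$
For $g\in[0,1]^{\mathcal W}$ and $\beta\le1$ we also have
$$|\Lambda_\kappa(g)-\Lambda_{\hat\kappa}(g)|\le\frac{e^\beta-1}{2\beta}\|\kappa-\hat\kappa\|_1\le\|\kappa-\hat\kappa\|_1.$$
Apply these with $\nu$ the law of $W_k$ given $(R_{<k},X_k)$. The stage-$k$ penalty of $m^*$ is then at most
$$\beta^{-1}I(W_k;X_k\mid R_{<k})+\mathbb E\|\hat\kappa_k-\kappa_k\|_1.$$
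By Pinsker's inequality and (6) at $k=K+1$, the first sum in (1) is at least
$$V(\pi^{opt})-\sqrt{\delta/2}-\mathbb E\|\hat\kappa_{K+1}-\kappa_{K+1}\|_1.$$
Hence $F(m^*)\ge V(\pi^{opt})-\sqrt{\delta/2}-\delta/\beta-\zeta$. By (4), $\sqrt{\delta/2}+\delta/\beta\le\epsilon/6+\epsilon/12=\epsilon/4$. ∎

**Lemma 1.2.** *Every array satisfies $\|Tb\|_1\le\|b\|$. If $G$ is a $\Gamma$-cover of $\nu$, then the array*
$$b_{j\alpha}=\sum_w\nu(w)\frac{G_j(w)}{G(w)}\psi_{j\alpha}(w),\qquad|\alpha|\le D,$$
*satisfies $\|b\|\le\sqrt\Gamma$ and $\|Tb-\tilde\nu\|_1\le N^{-7}$.*

*Proof.* Under $\tilde G_j$, the functions $\psi_{j\alpha}$ are orthogonal with squared norms $(1-\eta)^{|\alpha|}$. By Cauchy–Schwarz, for any coefficients,
$$\Big\|\frac1L\sum_{j,\alpha}b_{j\alpha}\tilde G_j\psi_{j\alpha}\Big\|_1^2\le\frac1L\sum_{j,\alpha}(1-\eta)^{|\alpha|}b_{j\alpha}^2 . \tag{7}$$
This gives the first claim.

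Now define $b_{j\alpha}$ by the stated formula for all $\alpha$. These are the coefficients of $\nu/G$ in $L^2(G_j)$. Hence
$$\nu=\frac1L\sum_{j,\alpha}b_{j\alpha}G_j\psi_{j\alpha},\qquad \frac1L\sum_{j,\alpha}b_{j\alpha}^2=\sum_w\frac{\nu(w)^2}{G(w)}\le\Gamma.$$
Nonconstant basis elements have mean zero, so erasure maps $G_j\psi_{j\alpha}$ to $\tilde G_j\psi_{j\alpha}$. Applying (7) to the terms with $|\alpha|>D$, and then (2), gives
$$\|Tb-\tilde\nu\|_1^2\le\Gamma e^{-\eta D}\le N^{-14}.\qquad∎$$

**Lemma 1.3.** *Assume (A1)–(A3) and $\zeta\le\epsilon/12$. Algorithm 1 achieves $\mathbb E\,V(\hat\pi)\ge V(\pi^{opt})-3\epsilon/4$ with a number of operations and predictor evaluations polynomial in $L$, $\Gamma$ and $N^D$.*

*Proof.* The function $m_k^*(\cdot,x,w,a)$ is the erased image of
$$\nu(\cdot)=\Pr(W_{<k}=\cdot\,,\ X_k=x,\ W_k=w,\ A_k=a).$$
This measure is dominated by the law of $W_{<k}$. Marginalization does not increase $\sum P^2/G$, so the corresponding marginal of $G$ is a $\Gamma$-cover of $\nu$. There are at most $N^4$ tuples $(k,x,w,a)$. By Lemma 1.2 and the Lipschitz bound, some feasible choice of arrays has objective at least $F(m^*)-2N^{-3}\ge F(m^*)-\epsilon/16$.

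It remains to optimize. For a record $r$ of length $k-1$, with $k\le K$, let $F_{k,r}$ collect the terms of (1) indexed by its one-symbol extensions $(r,\rho)$. These are terminal rewards if $k=K$ and stage-$(k+1)$ penalties otherwise. The function $F_{k,r}$ is concave and involves only $m_k(r,\cdot)$ and, if $k<K$, the entries $m_{k+1}((r,\rho),\cdot)$. It vanishes when $\tilde G(r)=0$. Thus
$$F=-\mathcal C_1+\sum_{k=1}^K\mathbb E_{r\sim\tilde G}\big[F_{k,r}/\tilde G(r)\big]. \tag{8}$$

Let $\phi(r)$ be the norm of the linear functional $b\mapsto Tb(r)$. Since $\tilde G_j\le L\tilde G$, a sum over records of any fixed length satisfies
$$\sum_r\frac{\phi(r)^2}{\tilde G(r)}=\frac1L\sum_{j,\alpha,r}\frac{\tilde G_j(r)^2\,\psi_{j\alpha}(r)^2}{\tilde G(r)}\le LN^{2D}.$$
As a function of the arrays, $F_{k,r}$ has Lipschitz constant at most $N^{O(1)}\{\phi(r)+\sum_\rho\phi(r,\rho)\}$. Also $\tilde G(r,\rho)\le\tilde G(r)$. Sampling one record for each $k$ in (8) therefore gives an unbiased supergradient with second moment at most $LN^{2D+O(1)}$.

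Computing it requires $N^{O(1)}$ evaluations of $T$ and $C$. Each evaluation of $C$ maximizes a linear function over a convex subset of the unit cube that contains $[0,\frac12]^{\mathcal W}\times[\frac12,1]$. The ellipsoid method does this to any required precision in polynomial time.

We use the standard bound of Nemirovski et al. (2009). On a convex set of diameter $\Delta$, with supergradient second moment at most $\sigma^2$, averaged projected ascent has expected error at most $\Delta\sigma/\sqrt t$ after $t$ steps. Here $\Delta\le2N^2\sqrt\Gamma$, so the stated number of steps gives error $\epsilon/16$. By Proposition 4.1, the total expected loss is at most
$$\epsilon/2+3\zeta/2+\epsilon/8\le3\epsilon/4.\qquad∎$$

**Proof of Theorem 4.2:**

Take $I_0=\max\{1,\log M\}$ and $G=M^{-1}\sum_\theta P_\theta$. Since $P\le MG$, this is an $M$-cover with $L=M$. Bayes' rule computes the predictors exactly, so $\zeta=0$. By (2), $D=O(\epsilon^{-2}\log M\log N)$, and Lemma 1.3 applies. Each decision requires $|\mathcal A|$ evaluations of $T$. ∎

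### 1.2 Learning

**Proof of Theorem 4.3:**

If $\theta$ and $\theta'$ share a cell, then (L1), (L2) and the coordinatewise bound $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(P_\theta\|P_{\theta'})\le1/c$. The law $P$ is at least $1/N$ times the average of $P_{\theta'}$ over that cell. By data processing and convexity,
$$\mathrm{KL}(\tilde P_\theta\|\tilde P)\le\mathrm{KL}(P_\theta\|P)\le\log N+1/c=I_0. \tag{9}$$
In particular, $I(\Theta;W_{\le K})\le I_0$.

We show by induction that
$$\mathbb E\,\|\hat\kappa_k(\cdot\mid R_{<k})-\kappa_k(\cdot\mid R_{<k})\|_1\le N^{-5}, \tag{10}$$
where the expectation is over a new record, with failure probability at most $2N^{-3}$ at each step. Condition on the earlier samples and assume (10) for all $i<k$.

*Step 1 produces a cover.* Fix a cell, and condition on patient $j$ having a trait $\Theta_j$ in it. Conditioning multiplies the error in (10) by at most $N$. Pinsker's inequality, (3) and (9) give
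$$\mathbb E\sum_{i<k}\big\|P_{\Theta_j,i}-\hat\kappa_i(\cdot\mid R^{(j)}_{<i})\big\|_2^2\le\frac{4I_0}{1-\eta}+4N^{-3}\le9I_0.$$
By Markov's inequality, each patient has probability at least $1/(2N)$ of lying in the cell and having this sum at most $18I_0$. There are at most $N$ cells and $L=N^2$ patients. So every cell contains such a patient, except with probability $Ne^{-N/2}\le N^{-3}$.

On that event, for every $\theta$ there is a $j$ with
$$\sum_{i<k}\|P_{\theta,i}-G_{j,i}\|_2^2\le(\sqrt{18I_0}+1)^2\le38I_0.$$
For product laws, $1+\chi^2$ is the product of its coordinatewise values. The first $k-1$ factors of $G_j$ have entries at least $c$, and the uniform last factor contributes at most $N$. Hence
$$\sum_w\frac{\Pr(W_{\le k}=w\mid\theta)^2}{G(w)}\le L\cdot N\cdot e^{38I_0/c}=\Gamma.$$
By convexity, $G$ is a $\Gamma$-cover of the law $\nu$ of $W_{\le k}$.

*Step 2 estimates the erased law.* The array $\hat b$ is unbiased for the array $b$ of Lemma 1.2. All factors of $G_j$ have entries at least $1/N$, so $\psi_{j\alpha}^2\le N^D$. Also $L^{-1}\sum_j(G_j/G)^2\le L$. Therefore
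$$\mathbb E\|\hat b-b\|^2\le\frac{L\,N^{2D}N^D}{N^{3D+19}}=N^{-17}.$$
Except with probability $N^{-3}$, we have $\|\hat b-b\|\le N^{-7}$. Lemma 1.2 then gives $\|T\hat b-\tilde\nu\|_1\le2N^{-7}$.

*Step 3 estimates the predictor.* For $w\ne*$,
$$\tilde\nu(r,w)=(1-\eta)\Pr(R_{<k}=r)\,\kappa_k(w\mid r).$$
Taking positive parts does not increase the error. Nonzero nonnegative vectors $z$ and $z'$ satisfy
$$\|z\|_1\,\Big\|\frac z{\|z\|_1}-\frac{z'}{\|z'\|_1}\Big\|_1\le2\|z-z'\|_1,$$
and the same bound holds for $z'=0$ under the uniform convention. The normalized predictor thus has mean error at most $8N^{-7}$. For $k\le K$, the entries of $\kappa_k$ are at least $c$, so the projection at most doubles the error. Since $16N^{-7}\le N^{-5}$, this proves (10).

*Conclusion.* Except with probability $2N^{-2}$, Algorithm 2 returns a $\Gamma$-cover of $P$ and predictors with $\zeta\le N^{-4}\le\epsilon/12$.

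By (L3) and Hoeffding's inequality, $N^{O(1)}$ further patients estimate every reachable transition law within $N^{-3}$ in $\ell_1$, except with probability $N^{-2}$. By coupling, using these estimates changes the value of each regime by at most $N^{-2}$. Apply Lemma 1.3 to the model with estimated transitions. The total expected loss is at most $3\epsilon/4+5N^{-2}\le\epsilon$.

Each predictor is evaluated directly from its stored $G$ and $\hat b$, without recursion. Finally, $\Gamma\le e^D$ and
$$D=O\big(\epsilon^{-2}I_0\,(I_0/c+\log N)\big)=O(c^{-3}\epsilon^{-2}\log^2N).$$
The time and sample size are $N^{O(D)}$. ∎

### 1.3 Hardness

**Proof of Theorem 4.4(a):**

A label cover instance is a bipartite graph with a finite label set $\Sigma$ and a map $\sigma_f:\Sigma\to\Sigma$ for each edge $f=(u,v)$. A labeling $\ell$ satisfies $f$ if $\sigma_f(\ell(u))=\ell(v)$. For each $\epsilon>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than an $\epsilon$ fraction of the edges (Arora et al. 1998; Raz 1998).

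Let $\Theta=(f,z,J)$ consist of an edge $f=(u,v)$, a function $z:\Sigma\to\mathbb Z_d$ and an element $J\in\mathbb Z_d$, all independent and uniform. There are polynomially many classes. Let $\mathbf E$ be the $J$th unit vector.

The regime visits the $n$ vertices in order. At each vertex the treatment is a label $a$, which becomes the clinical state. The next answer is

- $z(\sigma_f(a))$ if the vertex is $u$;
- $z(a)+J$ if the vertex is $v$;
- an independent uniform element of $\mathbb Z_d$ otherwise.

One further answer reveals $f$. The last treatment selects $j\in\mathbb Z_d$ and makes $\mathbf Y$ the $j$th unit vector. Assumptions (A1) and (A2) hold, and the value is the probability that $j=J$.

With a satisfying labeling, $J$ is the difference of the answers at $v$ and $u$, so the value is one.

For the other case, fix a deterministic regime. A string $w\in\mathbb Z_d^n$ of vertex answers determines its labeling $\ell_w$. Averaging over $z$ gives
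$$\Pr(w\mid f,J)=\begin{cases}d^{-n}&\text{if }\ell_w\text{ violates }f,\\ d^{1-n}\,1\{J=w_v-w_u\}&\text{otherwise.}\end{cases}$$
In both cases $\Pr(w\mid f)=d^{-n}$. So $f$ is independent of $\ell_w$, and is satisfied with probability at most $\epsilon$. When it is violated, $J$ is uniform given $(w,f)$. The value is at most $1/d+\epsilon$. ∎

**Proof of Theorem 4.4(b):**

*A path game.* The game has polynomially many layers $\mathcal V_0,\dots,\mathcal V_n$, each of polynomial size, and the first and last are singletons. In round $i$, a challenge is drawn uniformly from a set of polynomial size. The edges from $\mathcal V_{i-1}$ to $\mathcal V_i$ are computable in polynomial time from the challenges so far. The player then follows an edge, and wins on reaching $\mathcal V_n$. We claim that it is PSPACE-hard to distinguish winning probability $1$ from winning probability at most $\epsilon/2$.

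This follows from Shen's (1992) form of Shamir's (1992) protocol for quantified Boolean formulas. In each round of that protocol, the verifier holds a claimed field element and the prover sends a univariate polynomial. The verifier checks the polynomial against the claim, using earlier challenges, and replaces the claim by its value at a new uniform challenge. The final claim is checked using the challenges. True formulas can be proved with certainty. False ones are accepted with probability at most the number of rounds times the maximum degree, divided by the field size.

The degrees are bounded by the larger of two and the individual degrees of the arithmetized formula. Start with a formula in conjunctive normal form. Replace the occurrences of each variable by innermost existential copies, joined to it by a chain of equivalences. Every variable then occurs in at most five clauses, so all degrees are at most five and a prime field of polynomial size suffices. Taking claims and polynomials as alternate layers proves the claim. By inserting layers that merge incoming edges along binary trees, we may assume that every node has at most two predecessors.

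*The clinical process.* Transitions cannot read the answers, so we enforce the edges through the timing of decisions. Let $B\ge2n/\epsilon$ be a multiple of $h$ of polynomial size.

A *token* is a triple $(v,a,a')$, with $v$ a node and $a,a'\in\mathbb Z_B$. A *ticket* is a triple $(v,\tau_1,\tau_2)$, where each $\tau_i$ is a token of the preceding layer or the symbol $\bot$. Number the tickets of each layer $1,\dots,t_{\max}$.

The clinical state initially holds the token $(v_0,0,0)$ of the initial node. Round $i$ has three parts.

1. One answer announces the challenge. The regime chooses any ticket for $\mathcal V_i$ that contains its current token. Let $\lambda$ be its number and $v$ its node.
2. Independent uniform answers $U_1,\dots,U_{t_{\max}}\in\mathbb Z_B$ arrive in this order. The treatment $a\in\mathbb Z_B$ given just after $U_\lambda$ is stored.
3. Independent uniform answers $U'_{t_{\max}},\dots,U'_1\in\mathbb Z_B$ arrive in this reversed order. The treatment $a'$ given just after $U'_\lambda$ is stored.

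Other treatments have no effect, and the new token is $(v,a,a')$. After round $n$, $\mathbf Y$ is the unit vector indexed by $(a,a')\bmod h$. These transitions are deterministic, use polynomially many states, and ignore the answers.

*The preference model.* Call the initial token *valid*. The valid ticket of a node $v$ lists the valid tokens of its predecessors in a fixed order, padded with $\bot$. If its number is $\lambda^*$, the valid token of $v$ is $(v,U_{\lambda^*},U'_{\lambda^*})$. The number $\lambda^*$ is determined once the round's challenge is known.

Let $\Theta=(U_{\lambda^*},U'_{\lambda^*})\bmod h$ for the final node, and let $\mathbf E$ be the unit vector indexed by $\Theta$.

This model has tables of the required form. Just before part 2 of round $n$, insert answers equal to the gate values of a polynomial-size, fan-in-two circuit that computes the indicators $1\{\lambda^*=t\}$ from earlier answers. They add no information. Now generate the model by first drawing $\Theta$ uniformly from $\mathbb Z_h^2$. In the last round, draw $U_t$ uniformly from the residue class $\Theta_1$ if its indicator is one, and from $\mathbb Z_B$ otherwise. Treat $U'_t$ and $\Theta_2$ in the same way. This gives the same joint law, and each answer depends on $\Theta$ and at most two earlier answers.

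*The value.* If the player can always win, the regime follows the winning strategy. It chooses valid tickets and stores the answers just seen, which gives value one.

Suppose instead that the winning probability is at most $\epsilon/2$. Consider a round in which the regime chooses a ticket numbered $\lambda$, while the valid ticket of the same node has number $\lambda^*\ne\lambda$. If $\lambda<\lambda^*$, it stores $a$ before $U_{\lambda^*}$ is drawn. If $\lambda>\lambda^*$, it stores $a'$ before $U'_{\lambda^*}$ is drawn. Its new token is therefore valid with conditional probability at most $1/B$. In the last round, its outcome matches $\Theta$ with conditional probability at most $1/h$.

Outside an event of probability $n/B\le\epsilon/2$, no invalid ticket produces a valid token. A valid final ticket then forces all earlier tickets to be valid, so their nodes form a winning path. The answers $U_t$ and $U'_t$ are independent of the challenges and act only as private randomness for the player. Such a path therefore has probability at most $\epsilon/2$. The final ticket is valid with probability at most $\epsilon$, and the value is at most $1/h+\epsilon$. ∎

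### 1.4 The BEST Questionnaires

**Proof of Corollary 5.1:**

Round $\Theta$ to the nearest point $\Theta'$ of a grid of mesh $N^{-5}$ in $[-N,N]^2$. This gives $O(N^{12})$ classes. The ranking of $\mathbf E$ changes only across three lines. Except with probability $N^{-4}$, the two traits therefore have the same ranking and are within distance $N^{-5}$.

On this event, the response probabilities of each logistic item differ by at most $N^{-4}$, and the preference vectors differ by at most $2N^{-5}$ in $\ell_1$. By coupling, the value of every regime changes by at most $2N^{-3}$. Apply Theorem 4.2 to the rounded model, with accuracy $\epsilon/2$ and size parameter $N^{O(1)}$. The expected loss is at most $\epsilon/2+4N^{-3}\le\epsilon$. ∎
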